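\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\swe}{\mathrm{swe}}
\newcommand{\sse}{\mathrm{sse}}
\newcommand{\Soc}{\mathrm{Soc}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\jv}{\mathbf{j}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\title{A signed counting approach to MacWilliams identities\\ over finite commutative Frobenius rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
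We give a short proof of Tang's MacWilliams identity for the symmetrized weight enumerator of linear codes over finite commutative Frobenius rings. The definition of such a ring supplies an explicit function with values $0,\pm1$. Summing this function over a table of inner products, by rows and by columns, gives the identity. The proof uses neither characters nor any prior duality theorem; in particular, it does not assume the formula for the size of a dual code. Over the same rings, it also gives an identity for supports of codeword tuples, with variables indexed by ideals that need not be principal.
\end{abstract}

\section{Introduction}

The MacWilliams identity \cite{Mac63} determines the weight distribution of the dual of a linear code over a finite field from that of the code. Wood \cite{Wood99} extended it to finite Frobenius rings and to the symmetrized weight enumerator, for which the transformation matrix consists of character sums. For a linear code $C$ over a finite commutative Frobenius ring $R$, Tang \cite[Theorem~10]{Tang25} obtained the combinatorial form
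\begin{equation}\label{eq:intro}
\swe_{C^\perp}(\xv)=\frac{1}{|C|}\,\swe_C\big(\mathbf{QDA}^{-1}\xv\big),
\end{equation}
where $\mathbf A$, $\mathbf D$ and $\mathbf Q$ record the inclusions, the sizes and the vanishing products of the principal ideals of $R$.

We know of two routes to \eqref{eq:intro} from the literature, and each starts from a duality theorem for Frobenius rings. Tang's proof works with multisets and with the kernels of two families of homomorphisms. It takes as given that $|C||C^\perp|=|R|^n$ for codes of length $n$, which is itself the case $\xv=(1,\dots,1)^T$ of \eqref{eq:intro}. The other route starts from the existence of a generating character, derives Wood's identity by Poisson summation, and then evaluates the character sums. These are generalized Ramanujan sums; see \cite{DS25,NTT26} for their evaluation.

The purpose of this paper is to prove \eqref{eq:intro}, for every finite commutative Frobenius ring, directly from the definition of such a ring. We write down a function $\eps\colon R\to\{0,\pm1\}$ for which any two linear codes $B,C\subseteq R^n$ satisfy
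\[
|C|\,|C^\perp\cap B|=\sum_{\bv\in B}\sum_{\cv\in C}\eps(\cv\cdot\bv)=|B|\,|C\cap B^\perp|.
\]
Letting $B$ run over the Cartesian products of principal ideals gives \eqref{eq:intro}, term by term.

Both ingredients have precedents. Intersecting a code with coordinate subspaces goes back to MacWilliams \cite{Mac63}, and Ravagnani \cite{Rav18} develops a lattice version of this idea. The substitution $\xv=\mathbf A\yv$ that we use, and the equality of the outer terms above for products of principal ideals, occur in multiset notation in \cite[Theorem~7 and Lemma~8]{Tang25}. The essential property of $\eps$ is that it sums to zero on each nonzero ideal. This property is shared by a generating character and by $1-w$, where $w$ is the normalized homogeneous weight \cite{CH97,GS00,Hon01}. For elementary proofs over fields in a related spirit, see \cite{CW80,Hon96}. Our contribution is to notice that this one property proves all of \eqref{eq:intro}, and that a function having it can be read off from the socle.

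Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the proof (Theorem~\ref{thm:main}). Section~\ref{sec:special} gives examples and recovers the size of the dual code. Section~\ref{sec:tuples} applies the same count to supports and tuples (Theorem~\ref{thm:tuple}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Frobenius rings and linear codes}

All rings have an identity. Let $R$ be a finite commutative ring. Its \emph{radical} $\Rad(R)$ is the intersection of its maximal ideals, and its \emph{socle} $\Soc(R)$ is the sum of its minimal ideals. By the Chinese Remainder Theorem, $R/\Rad(R)$ is a product of fields $F_1\times\cdots\times F_m$. The ring is \emph{Frobenius} if
\begin{equation}\label{eq:frob}
\Soc(R)\cong R/\Rad(R)=F_1\times\cdots\times F_m\qquad\text{as $R$-modules.}
\end{equation}
This is also the definition adopted in \cite{Tang25}. From now on, $R$ is a finite commutative Frobenius ring.

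A \emph{linear code} of length $n$ is a submodule $C\subseteq R^n$. With $\cv\cdot\vv:=\sum_{\ell=1}^n c_\ell v_\ell$, its \emph{dual} is
\[
C^\perp:=\{\vv\in R^n:\cv\cdot\vv=0\text{ for all }\cv\in C\}.
\]

\subsection{Principal ideals and the symmetrized weight enumerator}\label{sub:swe}

Let $a_0R,\dots,a_tR$ be the distinct principal ideals of $R$. For $r\in R$, let $\kappa(r)$ be the index with $rR=a_{\kappa(r)}R$. The \emph{symmetrized weight enumerator} of $C$, in the indeterminates $\xv=(x_0,\dots,x_t)^T$, is
\[
\swe_C(\xv):=\sum_{\cv\in C}\prod_{\ell=1}^n x_{\kappa(c_\ell)}.
\]
The definition in \cite{Tang25,Wood99} groups together the elements that differ by a unit factor, which gives the same classes. Indeed, $R$ is a product of local rings, so it suffices to check this for a local ring. There, if $r=us$ and $s=vr$, then either $u$ is a unit, or $1-uv$ is a unit and $r=s=0$.

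Define matrices indexed by $\{0,\dots,t\}$ by $\mathbf D:=\mathrm{diag}(|a_0R|,\dots,|a_tR|)$ and
\[
\mathbf A_{ij}:=\begin{cases}1,&\text{if }a_iR\subseteq a_jR;\\0,&\text{otherwise,}\end{cases}
\qquad\qquad
\mathbf Q_{ij}:=\begin{cases}1,&\text{if }a_ia_j=0;\\0,&\text{otherwise.}\end{cases}
\]
The matrix $\mathbf Q$ is symmetric. The matrix $\mathbf A$ is invertible, since it becomes unitriangular when the ideals are listed by size.

\begin{rem}
These are the matrices of \cite[Theorem~10]{Tang25}, where $\mathbf Q$ is described in two other ways. First, $a_ia_j=0$ means that $a_jR\subseteq(a_iR)^\perp$. Second, $a_ia_j\ne0$ holds exactly when $a_i\neq0$ and some $k$ satisfies $a_kR\subseteq a_jR$ and $a_ia_k\ne0$. For one direction take $k=j$; for the other, note that $a_ia_k$ is a multiple of $a_ia_j$.
\end{rem}

\section{The MacWilliams identity by signed counting}\label{sec:main}

Fix an isomorphism \eqref{eq:frob}, and let $s_k\in\Soc(R)$ correspond to the identity of the factor $F_k$. The $2^m$ sums $s_T:=\sum_{k\in T}s_k$, for $T\subseteq\{1,\dots,m\}$, correspond to the zero-one vectors and are therefore distinct. Define
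\[
\eps(r):=\begin{cases}(-1)^{|T|},&\text{if }r=s_T\text{ for some }T;\\0,&\text{otherwise.}\end{cases}
\]
In particular, $\eps(0)=1$.

\begin{lem}\label{lem:sign}
If $I$ is a nonzero ideal of the finite commutative Frobenius ring $R$, then $\sum_{r\in I}\eps(r)=0$.
\end{lem}

\begin{proof}
Under \eqref{eq:frob}, the submodule $I\cap\Soc(R)$ corresponds to an ideal of $F_1\times\cdots\times F_m$, that is, to $\bigoplus_{k\in K}F_k$ for some set $K$. Since $I$ contains a minimal ideal, $K\ne\emptyset$. Now $s_T\in I$ if and only if $T\subseteq K$, so the sum equals $\sum_{T\subseteq K}(-1)^{|T|}=0$.
\end{proof}

\begin{lem}\label{lem:count}
Let $B$ and $C$ be linear codes of length $n$ over a finite commutative Frobenius ring $R$. Then
\[
|C|\,|C^\perp\cap B|=\sum_{\bv\in B}\sum_{\cv\in C}\eps(\cv\cdot\bv)=|B|\,|C\cap B^\perp|.
\]
\end{lem}

\begin{proof}
Fix $\bv\in B$. If $\bv\in C^\perp$, then the inner sum is $|C|$. Otherwise the $R$-linear map $\cv\mapsto\cv\cdot\bv$ sends $C$ onto a nonzero ideal and takes each of its values equally often, so the inner sum is $0$ by Lemma~\ref{lem:sign}. This proves the first equality. The second follows by exchanging $B$ and $C$.
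\end{proof}

It remains to multiply out the two sides of the identity.

\begin{theorem}[Tang {\cite[Theorem~10]{Tang25}}]\label{thm:main}
For every linear code $C$ of length $n$ over a finite commutative Frobenius ring $R$, the matrices of Subsection~\ref{sub:swe} satisfy
\[
\swe_{C^\perp}(\xv)=\frac1{|C|}\,\swe_C\big(\mathbf{QDA}^{-1}\xv\big).
\]
\end{theorem}

\begin{proof}
Put $\yv:=\mathbf A^{-1}\xv$. By the definitions of the matrices, every $r\in R$ satisfies
\[
(\mathbf A\yv)_{\kappa(r)}=\sum_{j\,:\,r\in a_jR}y_j,
\qquad\qquad
(\mathbf{QD}\yv)_{\kappa(r)}=\sum_{j\,:\,ra_j=0}|a_jR|\,y_j.
\]
For $\jv\in\{0,\dots,t\}^n$, let $B_\jv:=a_{j_1}R\times\cdots\times a_{j_n}R$ and $y_\jv:=y_{j_1}\cdots y_{j_n}$. A word $\cv$ lies in $B_\jv^\perp$ exactly when $c_\ell a_{j_\ell}=0$ for all $\ell$. Multiplying over the coordinates of a word and then summing over words therefore gives
\begin{align*}
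\swe_{C^\perp}(\mathbf A\yv)&=\sum_{\cv\in C^\perp}\ \sum_{\jv\,:\,\cv\in B_\jv}y_\jv
=\sum_\jv|C^\perp\cap B_\jv|\,y_\jv,\\
\swe_C(\mathbf{QD}\yv)&=\sum_{\cv\in C}\ \sum_{\jv\,:\,\cv\in B_\jv^\perp}|B_\jv|\,y_\jv
=\sum_\jv|B_\jv|\,|C\cap B_\jv^\perp|\,y_\jv.
\end{align*}
By Lemma~\ref{lem:count}, the second line is $|C|$ times the first.
\end{proof}

\begin{rem}
For comparison, the route through characters has four steps. One proves that $R$ has a generating character $\chi$, applies Poisson summation, and factors the Fourier transform over the coordinates. This gives Wood's identity \cite[Theorem~8.4]{Wood99}, with matrix $\mathbf S_{ij}=\sum_{\kappa(r)=j}\chi(ra_i)$. Finally, one sums $\chi(ra_i)$ over $r\in a_jR$ to obtain $\mathbf{SA}=\mathbf{QD}$. The factorization depends on the rule $\chi(r+s)=\chi(r)\chi(s)$, so a homomorphism on the whole additive group of $R$ has to be produced. The proof above has no Fourier transform to factor and no intermediate matrix to evaluate. It never needs this rule, which is why $\eps$ can be specified at $2^m$ points and set to zero elsewhere.
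\end{rem}

\section{Special cases and consequences}\label{sec:special}

We first describe the signed count in two cases.

\begin{ex}
Let $R$ be a finite commutative local Frobenius ring, such as a field or a chain ring. Then $m=1$, and $s:=s_1$ lies in every nonzero ideal. The only nonzero values of $\eps$ are $\eps(0)=1$ and $\eps(s)=-1$. Form the table of inner products $\cv\cdot\bv$, with rows indexed by $B$ and columns by $C$. Each row and each column is either entirely zero or contains $0$ and $s$ equally often. Hence the number of entries $0$ minus the number of entries $s$ equals both $|C|$ times the number of zero rows and $|B|$ times the number of zero columns. This is Lemma~\ref{lem:count}.
\end{ex}

\begin{ex}
The minimal ideals of $\ZZ_{12}$ are $\{0,6\}$ and $\{0,4,8\}$. We may take $s_1=6$ and $s_2=4$, so that the nonzero values of $\eps$ are
\[
\eps(0)=\eps(10)=1,\qquad \eps(4)=\eps(6)=-1.
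\]
\end{ex}

The two duality statements on which the proof in \cite{Tang25} rests now follow from the count.

\begin{cor}[see \cite{Wood99}]
Every linear code $C$ of length $n$ over a finite commutative Frobenius ring $R$ satisfies $|C||C^\perp|=|R|^n$ and $(C^\perp)^\perp=C$.
\end{cor}

\begin{proof}
The first claim is Lemma~\ref{lem:count} with $B=R^n$. Applying it to both $C$ and $C^\perp$ shows that the two sides of the inclusion $C\subseteq(C^\perp)^\perp$ have the same size.
\end{proof}

\section{Extension to supports and tuples}\label{sec:tuples}

Fix a positive integer $\lambda$, and let $\mathcal L_\lambda$ be the set of ideals of $R$ that can be generated by $\lambda$ elements. Let $\mathbf A_\lambda$ and $\mathbf Q_\lambda$ be the zero-one matrices indexed by $\mathcal L_\lambda$ whose $(I,J)$ entries equal $1$ exactly when $I\subseteq J$ and when $IJ=0$, respectively. Put $\mathbf D_\lambda:=\mathrm{diag}(|J|:J\in\mathcal L_\lambda)$.

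Let $\mathbf X=(x_{I,\ell})$ be a matrix of indeterminates, with $I\in\mathcal L_\lambda$ and $1\le\ell\le n$. Define
\[
\sse^{[\lambda]}_C(\mathbf X):=\sum_{(\cv_1,\dots,\cv_\lambda)\in C^\lambda}\ \prod_{\ell=1}^n x_{I_\ell,\ell},
\qquad\text{where }I_\ell:=c_{1\ell}R+\cdots+c_{\lambda\ell}R.
\]

\begin{theorem}\label{thm:tuple}
For every linear code $C$ of length $n$ over a finite commutative Frobenius ring $R$ and every positive integer $\lambda$,
\[
\sse^{[\lambda]}_{C^\perp}(\mathbf X)=\frac1{|C|^\lambda}\,\sse^{[\lambda]}_C\big(\mathbf Q_\lambda\mathbf D_\lambda^{\lambda}\mathbf A_\lambda^{-1}\mathbf X\big).
\]
\end{theorem}

\begin{proof}
Listing the ideals by size shows that $\mathbf A_\lambda$ is invertible. We may thus write $\mathbf X=\mathbf A_\lambda\mathbf Y$ and regard the entries $y_{J,\ell}$ of $\mathbf Y$ as the indeterminates. Let $J_1,\dots,J_n\in\mathcal L_\lambda$ and $B:=J_1\times\cdots\times J_n$. A tuple has $I_\ell\subseteq J_\ell$ for all $\ell$ exactly when all its words lie in $B$. It has $I_\ell J_\ell=0$ for all $\ell$ exactly when all its words lie in $B^\perp$. Hence the coefficients of $\prod_\ell y_{J_\ell,\ell}$ in $\sse^{[\lambda]}_{C^\perp}(\mathbf A_\lambda\mathbf Y)$ and in $\sse^{[\lambda]}_C(\mathbf Q_\lambda\mathbf D_\lambda^\lambda\mathbf Y)$ are
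\[
|C^\perp\cap B|^\lambda\qquad\text{and}\qquad|B|^\lambda\,|C\cap B^\perp|^\lambda,
\]
respectively, and all monomials that occur have this form. By Lemma~\ref{lem:count}, the second coefficient is $|C|^\lambda$ times the first.
\end{proof}

If $\lambda=1$, or if $R$ is a principal ideal ring, then $\mathcal L_\lambda$ consists of the principal ideals. In these cases Theorem~\ref{thm:tuple} is \cite[Theorem~15]{Tang25} and \cite[Theorem~17]{Tang25}, respectively. Tang points out that the tuple identity with matrices indexed by principal ideals does not extend to the ring in the next example. Theorem~\ref{thm:tuple} covers this ring by using one more ideal.

\begin{ex}
Let $R=\FF_2[u,v]/\langle u^2,v^2\rangle$, $\lambda=2$ and $n=1$. Assign the variables $x_0,\dots,x_6$ to the seven ideals
\[
0,\quad uvR,\quad uR,\quad vR,\quad(u+v)R,\quad uR+vR,\quad R.
\]
For $C=uvR$ we have $\sse^{[2]}_C=x_0+3x_1$. The first two rows of $\mathbf Q_2\mathbf D_2^2\mathbf A_2^{-1}$ are
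\[
(1,3,12,12,12,24,192)\qquad\text{and}\qquad(1,3,12,12,12,24,-64).
\]
Theorem~\ref{thm:tuple} therefore gives
\[
\sse^{[2]}_{C^\perp}=x_0+3x_1+12(x_2+x_3+x_4)+24x_5.
\]
This agrees with sorting the $64$ pairs of elements of $C^\perp=uR+vR$ by the ideal that they generate.
\end{ex}

\begin{thebibliography}{99}

\bibitem{CW80} S.~C. Chang and J.~K. Wolf, A simple derivation of the MacWilliams' identity for linear codes, \emph{IEEE Trans. Inform. Theory} \textbf{26} (1980), 476--477.

\bibitem{CH97} I. Constantinescu and W. Heise, A metric for codes over residue class rings, \emph{Probl. Inf. Transm.} \textbf{33} (1997), 208--213.

\bibitem{DS25} P. Dhankhar and S.~K. Singh, A generalization of Ramanujan's sum over finite rings, arXiv:2505.09996 (2025).

\bibitem{GS00} M. Greferath and S.~E. Schmidt, Finite-ring combinatorics and MacWilliams' equivalence theorem, \emph{J. Combin. Theory Ser. A} \textbf{92} (2000), 17--28.

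\bibitem{Hon96} T. Honold, A proof of MacWilliams' identity, \emph{J. Geom.} \textbf{57} (1996), 120--122.

\bibitem{Hon01} T. Honold, Characterization of finite Frobenius rings, \emph{Arch. Math.} \textbf{76} (2001), 406--415.

\bibitem{Mac63} F.~J. MacWilliams, A theorem on the distribution of weights in a systematic code, \emph{Bell System Tech. J.} \textbf{42} (1963), 79--94.

\bibitem{NTT26} T.~T. Nguyen, N.~D. T\^an and E. Trevi\~no, Supercharacter theory and applications to Ramanujan sums over a finite Frobenius ring, arXiv:2609.30407 (2026).

\bibitem{Rav18} A. Ravagnani, Duality of codes supported on regular lattices, with an application to enumerative combinatorics, \emph{Des. Codes Cryptogr.} \textbf{86} (2018), 2035--2063; arXiv:1510.02383.

\bibitem{Tang25} H.~C. Tang, A multiset approach to MacWilliams identities, arXiv:2509.20794 (2025).

\bibitem{Wood99} J.~A. Wood, Duality for modules over finite rings and applications to coding theory, \emph{Amer. J. Math.} \textbf{121} (1999), 555--575.

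\end{thebibliography}

\end{document}
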